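\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\children}{\operatorname{child}}
\newcommand{\Csp}{C_{\operatorname{sp}}}
\newcommand{\sumexpr}{\texttt{sum}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}_{\mathcal{I}}}
\newcommand{\SR}{\mathcal{S}_{\mathcal{R}}}
\newcommand{\SH}{\mathcal{S}_{\mathcal{H}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}
\title{On the cost of the hierarchical matrix product with sum-expressions}
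\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two hierarchical matrices on a common block-cluster tree can be multiplied
with only one truncation per low-rank block of the result. D\"olz, Harbrecht
and Multerer introduced such an algorithm and bounded its cost, assuming that
each truncation needs a bounded number of matrix-vector multiplications and of
further operations. In this article, we give a short proof of their bound under
the same assumption. It counts how often a single leaf of the block-cluster tree
is used, and it requires no cost estimates for the subroutines, not even for the
hierarchical matrix-vector multiplication. The resulting bound is smaller than
the original one and is quadratic rather than cubic in the sparsity constant.
An example shows that, for this algorithm, its main term cannot be improved in
general by more than an absolute factor.
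\end{abstract}

\maketitle

\section{Introduction}
Hierarchical matrices, or $\cH$-matrices, represent a dense matrix by a tree of
blocks whose leaves have low rank or few rows or columns. They were introduced
in \cite{Hack99} and owe much of their use to an approximate arithmetic of almost
linear cost, see \cite{GH03,Hac15}. Inversion and triangular factorization in
this arithmetic are built on the matrix-matrix multiplication.

The cost of the traditional multiplication has been analyzed in \cite{GH03} in
terms of the sparsity constant $\Csp$ of the block-cluster tree. In \cite{Boe17},
the number of truncations is reduced by accumulating low-rank updates, and the
cost is estimated with the help of a product tree. In \cite[Section 6]{Boe19},
the estimate for the traditional multiplication is improved with respect to
$\Csp$. Both articles define work functions recursively and start from an
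estimate for the matrix-vector multiplication on a subtree.

The algorithms just mentioned truncate intermediate results. In contrast,
D\"olz, Harbrecht and Multerer \cite{DHM} keep each block of the product as an
exact, unevaluated sum and truncate it once, at a leaf of the tree. Their main
result, \cite[Theorem 5.4]{DHM}, bounds the cost of this algorithm for factors on
a common block-cluster tree, provided that a truncation takes a bounded number of
matrix-vector multiplications and of further operations. Its proof starts from
the cost of the $\cH$-matrix-vector multiplication and passes through three
lemmata, which concern updating one sum, updating all sums, and applying a sum to
a vector. Farfield and nearfield are then summed separately. We know of no other
proof for this algorithm.

In the present article, we replace this chain of estimates by a single count.
Apart from the internal work of the truncation, the algorithm does only one kind
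of arithmetic: it applies a matrix which lives on a leaf to a vector. Each block
product which it generates has a left, a right and a target block, and it can
use only the leaves inside these three. Hence, a leaf on level $j$ is used in at
most $3\Csp j+2$ ways, and a sum over $j$ completes the proof. There are no work
functions, no estimates on subtrees and no sums over triples of clusters, and
set-up, farfield and nearfield are treated at once. Under the assumptions of
\cite{DHM}, we obtain their bound, constants included, and in fact a smaller one.

The algorithm and the statement to be proved are due to \cite{DHM}. The
level-wise use of the sparsity constant is due to \cite{GH03}. Bounds which are
quadratic in $\Csp$ are known for other multiplication algorithms, and
\cite{Boe17,Boe19} are the closest earlier work in this respect. We claim no
novelty for double counting on the block-cluster tree as such. Our contribution
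is the observation that, for the algorithm from \cite{DHM}, one such count is the
entire analysis.

The article is organized as follows. Section~\ref{sec:pre} fixes the notation,
and Section~\ref{sec:mult} describes the algorithm. The theorem and its proof
form Section~\ref{sec:cost}. Section~\ref{sec:example} compares the bound with
the actual cost in an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}
We work in the setting of \cite[Section 2]{DHM}. Throughout, $\cI$ is a finite
index set, $k$ and $n_{\min}$ are positive integers, and
\[
m:=\max\{k,n_{\min}\}.
\]
The root of a tree has level $0$. As in \cite{DHM}, we count arithmetic
operations, so that restricting a matrix or storing it in a list is free.

\begin{definition}
A \emph{cluster tree} $\cT$ is a tree with root $\cI$ whose vertices, the
\emph{clusters}, are distinct non-empty subsets of $\cI$. Each non-leaf cluster
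is the disjoint union of its children, and each leaf has at most $n_{\min}$
elements.
\end{definition}

\begin{definition}
Let a symmetric admissibility condition on pairs of clusters be given. The
\emph{block-cluster tree} $\cB$ has the root $\cI\times\cI$. A block
$\tau\times\sigma\in\cB$ is a leaf if it is admissible or if $\tau$ or $\sigma$
has no children. Otherwise, its children are all $\tau'\times\sigma'$ with
$\tau'\in\children(\tau)$ and $\sigma'\in\children(\sigma)$. The admissible
leaves form the \emph{farfield} $\cF$, and the other leaves form the
\emph{nearfield} $\cN$. We write $p$ for the depth of $\cB$, $\cL_j$ for the set
of its leaves on level $j$, and
\[
\Csp:=\max_{\tau\in\cT}\#\{\sigma\in\cT\colon\tau\times\sigma\in\cB\}.
\]
\end{definition}

By symmetry, each cluster is also the column cluster of at most $\Csp$ blocks.
Blocks on level $j$ consist of clusters on level $j$, and the clusters on one
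level are disjoint. Moreover, $\#\cT\leq 2\#\cI-1$, since there are at most
$\#\cI$ leaf clusters and all other clusters have at least two children. Thus,
\begin{equation}\label{eq:level}
\sum_{\tau\times\sigma\in\cL_j}(\#\tau+\#\sigma)\leq 2\Csp\#\cI
\qquad\text{and}\qquad
\#\cF\leq\Csp(2\#\cI-1).
\end{equation}

\begin{definition}
The set $\cH(\cB,k)$ of \emph{$\cH$-matrices} consists of the matrices in
$\mathbb{R}^{\cI\times\cI}$ whose farfield blocks are stored as
$\bA\bB^\intercal$, where $\bA$ and $\bB$ have at most $k$ columns, and whose
nearfield blocks are stored as dense matrices.
\end{definition}

All our cost estimates are expressed in the following unit.

\begin{definition}
Let $b=\tau\times\sigma$ be a leaf of $\cB$. A \emph{leaf multiplication} on $b$
is an update $\mathbf{y}\leftarrow\mathbf{y}+\bM\mathbf{x}$ or
$\mathbf{y}\leftarrow\mathbf{y}+\bM^\intercal\mathbf{x}$ with
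$\bM\in\mathbb{R}^{\tau\times\sigma}$, where either $\bM=\bA\bB^\intercal$ is
given by factors with at most $m$ columns, or $b\in\cN$ and $\bM$ is dense.
\end{definition}

A leaf multiplication takes at most one multiplication and one addition per
stored number. Since a nearfield block has at most $n_{\min}$ rows or at most
$n_{\min}$ columns, this amounts in both cases to at most
\begin{equation}\label{eq:leaf}
2m(\#\tau+\#\sigma)
\end{equation}
operations. For $\bH\in\cH(\cB,k)$ and any $\tau\times\sigma\in\cB$, the block
$\bH|_{\tau\times\sigma}$ or its transpose is applied to a vector in the usual
way, that is, by one leaf multiplication with $\bH|_b$ for each leaf
$b\subseteq\tau\times\sigma$.

\section{The multiplication of $\cH$-matrices}\label{sec:mult}
Let $\bH,\bK\in\cH(\cB,k)$. This section recalls how an approximation
$\mathbf{L}$ to $\bH\bK$ is computed in \cite{DHM}. It contains no cost
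estimates.

\subsection{Products and \sumexpr-expressions}
\begin{definition}
A \emph{product} is an unevaluated expression
\[
\bP=\bH|_{\tau\times\rho}\,\bK|_{\rho\times\sigma}
\]
whose \emph{left block} $\tau\times\rho$, \emph{right block} $\rho\times\sigma$
and \emph{target block} $\tau\times\sigma$ belong to $\cB$. It is identified by
the triple $(\tau,\rho,\sigma)$. A \sumexpr-\emph{expression}
$\cS(\tau,\sigma)$ consists of a list $\SR(\tau,\sigma)$ of factorized low-rank
matrices in $\mathbb{R}^{\tau\times\sigma}$ and a list $\SH(\tau,\sigma)$ of
products with target block $\tau\times\sigma$. It represents the sum of all
these terms.
\end{definition}

A \sumexpr-expression, or its transpose, is applied to a vector term by term and
factor by factor, and the results are accumulated in one vector.

If the left or the right block of a product lies in $\cF$, then the
corresponding factor has the form $\bA\bB^\intercal$, and the product can be
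\emph{converted} into the low-rank matrix
\[
\bA\big((\bK|_{\rho\times\sigma})^\intercal\bB\big)^\intercal
\qquad\text{or}\qquad
\big(\bH|_{\tau\times\rho}\bA\big)\bB^\intercal,
\]
respectively. To this end, the other factor or its transpose is applied to at
most $k$ vectors. If both blocks lie in $\cF$, either formula may be used.

\subsection{Low-rank approximation and evaluation}
On a farfield block, the \sumexpr-expression is passed to a truncation operator
$\mathfrak{T}$, which accesses it only by applying it or its transpose to
vectors. Several such schemes are discussed in \cite[Section 4]{DHM}. On a
nearfield block, the \sumexpr-expression is \emph{evaluated} by applying it or
its transpose to the unit vectors of the smaller cluster. There are at most
$n_{\min}$ of them.

\subsection{The algorithm}
Algorithm~\ref{alg:mult} combines \cite[Algorithms 3 and 4]{DHM}. It is started
with an empty list $\SR(\cI,\cI)$ and with the single product $\bH\bK$ in
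$\SH(\cI,\cI)$.

\begin{algorithm}[htb]
\caption{\label{alg:mult}Multiplication with \sumexpr-expressions, cf.\ \cite{DHM}}
\begin{algorithmic}
\Function{$\cH$mult}{$\cS(\tau,\sigma)$}
\If{$\tau\times\sigma\in\cF$}
  \State $\mathbf{L}|_{\tau\times\sigma}:=\mathfrak{T}(\cS(\tau,\sigma))$
\ElsIf{$\tau\times\sigma\in\cN$}
  \State Evaluate $\cS(\tau,\sigma)$ to obtain $\mathbf{L}|_{\tau\times\sigma}$
\Else
  \For{$\tau'\times\sigma'\in\children(\tau\times\sigma)$}
    \State $\SR(\tau',\sigma'):=\SR(\tau,\sigma)|_{\tau'\times\sigma'}$ and
           $\SH(\tau',\sigma'):=\emptyset$
    \For{$\bH|_{\tau\times\rho}\bK|_{\rho\times\sigma}\in\SH(\tau,\sigma)$ and
         $\rho'\in\children(\rho)$}
      \State Generate the product
             $\bP=\bH|_{\tau'\times\rho'}\bK|_{\rho'\times\sigma'}$
      \If{$\tau'\times\rho'\in\cF$ or $\rho'\times\sigma'\in\cF$}
        \State Convert $\bP$ and append it to $\SR(\tau',\sigma')$
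      \ElsIf{$\rho'$ is a leaf but $\tau'\times\sigma'$ is not}\Comment{$(*)$}
        \State Append $\bP$ as it stands to $\SR(\tau',\sigma')$
      \Else
        \State Append $\bP$ to $\SH(\tau',\sigma')$
      \EndIf
    \EndFor
    \State \Call{$\cH$mult}{$\cS(\tau',\sigma')$}
  \EndFor
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

The branch $(*)$ is not listed in \cite{DHM}. It is never taken if all leaf
clusters have the same level. For other trees, it keeps a product which cannot
be split from being lost in the next step. Both factors of such a product are
dense and $\#\rho'\leq n_{\min}$, so it already is a factorized matrix with at
most $m$ columns per factor. The theorem below and its proof hold with or
without this branch.

If $\tau\times\sigma$ is not a leaf, the left and right blocks of the products in
$\SH(\tau,\sigma)$ are inadmissible. Hence, the blocks $\tau'\times\rho'$ and
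$\rho'\times\sigma'$ in the inner loop do belong to $\cB$. By induction on the
level, $\cS(\tau,\sigma)$ represents $(\bH\bK)|_{\tau\times\sigma}$ exactly.
Likewise, no product is generated twice, since $(\tau',\rho',\sigma')$ can only
arise from the triple of its parents.

\section{Cost of the $\cH$-matrix multiplication}\label{sec:cost}
We can now state and prove the main result. The bound \eqref{eq:DHM} is the one
from \cite[Theorem 5.4]{DHM}.

\begin{theorem}\label{thm:main}
Let $\bH,\bK\in\cH(\cB,k)$. Assume that $\mathfrak{T}$ computes a rank-$k^\star$
approximation of a matrix with at most $\ell k^\star$ applications of the matrix
or its transpose to a vector and at most $N_{\mathfrak{T}}(k^\star)$ further
operations. Set $m=\max\{k,n_{\min}\}$ and $q=\max\{\ell k^\star,k,n_{\min}\}$.
Then, Algorithm~\ref{alg:mult} requires at most
\begin{equation}\label{eq:main}
8\Csp^2\,q\,m\,(p+1)^2\#\cI+\Csp(2\#\cI-1)N_{\mathfrak{T}}(k^\star)
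\end{equation}
operations. In particular, it requires at most
\begin{equation}\label{eq:DHM}
8\Csp^2(\ell k^\star+n_{\min}+2\Csp)\,k\,m\,(p+1)^2\#\cI
+\Csp(2\#\cI-1)N_{\mathfrak{T}}(k^\star)
\end{equation}
operations.
\end{theorem}

\begin{proof}
The further operations of $\mathfrak{T}$ occur once per farfield block, which
gives the second term by \eqref{eq:level}. All other arithmetic consists of leaf
multiplications. We fix a leaf $b\in\cL_j$ and count those on $b$. Each of them
serves a product $\bP$ in one of three roles:
\begin{itemize}
\item its matrix is $\bH|_b$, and $b$ lies in the left block of $\bP$;
\item its matrix is $\bK|_b$, and $b$ lies in the right block of $\bP$;
\item its matrix is $\bP|_b$, where $\bP$ has been appended to a list $\SR$, and
$b$ lies in the target block of $\bP$.
\end{itemize}

\emph{A product uses $b$ at most $q$ times in each role.} Indeed, a
\sumexpr-expression is applied to vectors only on a leaf, and there to at most
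$q$ of them. The matrix $\bP|_b$ is used only in the \sumexpr-expression of $b$.
The two factors of $\bP$ are used either only in the \sumexpr-expression of its
target block, if $\bP$ is kept in $\SH$, or only for the at most $k\leq q$
vectors of a conversion, if it is appended to $\SR$.

\emph{There are at most $3\Csp j+2$ pairs of a product and a role.} Indeed, on
each of the levels $1,\ldots,j$, exactly one block contains $b$, and no block on
a finer level does. Together with the role, this block fixes two of the three
clusters of $\bP$, which leaves at most $\Csp$ choices for the third. On level
$0$, there is only the product $\bH\bK$, which is kept in $\SH$ and thus has two
roles.

Since $3\Csp j+2\leq 2\Csp(2j+1)$, it follows from \eqref{eq:leaf} and
\eqref{eq:level} that all leaf multiplications together require at most
\begin{align*}
\sum_{j=0}^p 2\Csp(2j+1)\,q\sum_{\tau\times\sigma\in\cL_j}2m(\#\tau+\#\sigma)
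&\leq 8\Csp^2\,q\,m\,\#\cI\sum_{j=0}^p(2j+1)\\
&=8\Csp^2\,q\,m\,(p+1)^2\#\cI
\end{align*}
operations. This proves \eqref{eq:main}, and \eqref{eq:DHM} follows from
$q\leq(\ell k^\star+n_{\min})k$.
\end{proof}

We remark that the further work of $\mathfrak{T}$ usually depends on the size of
the block. If it is at most $c\,(k^\star)^2(\#\tau+\#\sigma)$ on
$\tau\times\sigma$, then \eqref{eq:level} allows us to replace the second term of
\eqref{eq:main} by $2c\,\Csp(k^\star)^2(p+1)\#\cI$. The cost is then almost
linear in $\#\cI$, provided that $c$ and $\Csp$ are bounded,
$p=\mathcal{O}(\log\#\cI)$, and $q$ grows at most poly-logarithmically.

\section{An example}\label{sec:example}
This section is not needed for the proof. It shows that the first term of
\eqref{eq:main} has the right order for Algorithm~\ref{alg:mult}, executed as
described and without exploiting zero entries.

Let $C\geq 2$, $p\geq 1$, $n_{\min}=k$ and $\#\cI=kC^p$. We split each cluster
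into $C$ equal parts down to level $p$ and call two clusters admissible if they
are disjoint. The blocks on a level $j\geq 1$ are then the pairs of clusters with
a common parent, so that $\Csp=C$, and all off-diagonal blocks lie in $\cF$. Let
all low-rank factors of $\bH$ and $\bK$ have $k$ columns, and let $\mathfrak{T}$
use exactly $\ell k^\star\geq k$ vectors. Thus, $m=k$ and $q=\ell k^\star$.

Each step from a diagonal block to a child generates $C$ products and converts
at least $C-1$ of them. The \sumexpr-expression of a farfield block
$\tau\times\sigma$ on level $j$ therefore has at least $(C-1)j$ low-rank terms,
each of which costs $k(\#\tau+\#\sigma)$ multiplications per vector. The sum of
$\#\tau+\#\sigma$ over these blocks is $2(C-1)\#\cI$. Hence, the algorithm
performs at least
\[
\sum_{j=1}^p 2(C-1)^2\,j\,q\,m\,\#\cI
=(C-1)^2\,q\,m\,p(p+1)\#\cI
\geq\frac18\,\Csp^2\,q\,m\,(p+1)^2\#\cI
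\]
operations besides the further work of $\mathfrak{T}$.

\begin{remark}
The example also shows that two intermediate estimates in the preprint version of
\cite{DHM} do not hold as stated. For a farfield block $\tau\times\sigma$, there
is no $\rho$ such that $\tau\times\rho$ and $\rho\times\sigma$ both lie in
$\cB\setminus\cF$. The bound of \cite[Lemma 5.3]{DHM} is then an empty sum,
although the low-rank terms have to be applied. Moreover,
\[
\sum_{\tau\times\rho,\;\rho\times\sigma\in\cB}(\#\tau+2\#\rho+\#\sigma)
=4(1+p\,\Csp^2)\#\cI,
\]
whereas the proofs of \cite[Lemma 5.2 and Theorem 5.4]{DHM} bound this sum by
expressions which are linear in $\Csp$. Theorem~\ref{thm:main} uses neither
estimate and shows that the final bound \eqref{eq:DHM} is nevertheless correct.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Outside the truncation operator, the multiplication with \sumexpr-expressions
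consists of leaf multiplications only. Its cost can therefore be read off leaf by
leaf: at most $3\Csp j+2$ pairs of a product and a role use a leaf on level $j$,
each at most $q$ times. For factors on a common block-cluster tree and under the
assumption on the truncation made in \cite{DHM}, this proves the cost bound of
that article and replaces its factor $(\ell k^\star+n_{\min}+2\Csp)k$ by
$\max\{\ell k^\star,k,n_{\min}\}$.

\end{document}
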